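\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbbm 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\bd}{\mathbf d}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof of learnability for quantum photonic processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Rosati's theorem that states of $n$-mode continuous-variable circuits can be learned from a number of measurement outcomes that is quadratic in $n$, up to logarithms. A single rounding lemma, about a Gaussian multiplied by a rational function, handles Gaussian, photodetection and generalized Gaussian circuits together. For generalized Gaussian circuits it lowers the dependence on the error from $\epsilon^{-4}$ to $\epsilon^{-2}$ and removes the assumption of fixed coefficients. We also show that the constant in the original generalized Gaussian bound needs a correction when the means are complex.
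\end{abstract}

\tableofcontents

\section{Introduction}
Programmable photonic processors now operate on hundreds of modes~\cite{Madsen}. Their Hilbert space is infinite-dimensional, so it is not obvious that a model fitted to finitely many runs of such a device predicts anything about further runs.

For qubits, Aaronson~\cite{Aaronson} showed that a number of samples linear in the system size suffices to predict most measurements on an unknown state. Results for unknown measurements~\cite{Cheng} and circuits~\cite{Caro} followed. Rosati~\cite{Rosati} developed the theory for continuous-variable (CV) systems, covering Gaussian circuits, Gaussian circuits with photodetection (GP), and the generalized Gaussian (GG) circuits of Bourassa et al.~\cite{Bourassa}. Later work includes energy-dependent generalization bounds for linear optics~\cite{Volkoff} and sharp results on CV tomography, where the learner chooses the measurements~\cite{Mele,Chen,Review}. These address different problems, and we know of no other proof of Rosati's theorem.

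The argument of~\cite{Rosati} splits the outcome probabilities into about ten auxiliary function classes and combines their pseudo-dimensions and covering numbers through seven lemmas. It then uses one learning theorem for Gaussian and GP circuits and a second argument for GG circuits. One of the lemmas, subadditivity of the pseudo-dimension, does not hold for general classes.\footnote{This failure is well known. List the finite subsets of $\mathbb N$ as $A_1,A_2,\dots$. The classes $\{j+1_{A_j}\}_j$ and $\{-j\}_j$ are totally ordered, hence of pseudo-dimension one, but their sum contains every $1_{A_j}$.}

Here we avoid combinatorial dimensions altogether. Every probability in question is an average of terms of the form (rational function)$\,\times\,$(Gaussian), and the exponent of such a term is bounded unless the term is negligible. Rounding a few rational functions therefore determines the term to high accuracy, and we only have to count the possible roundings. Jensen's inequality takes care of the averages, and also of the passage from binary outcomes to probabilities.

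The ingredients are classical. Counting sign patterns of polynomials is a standard method in learning theory~\cite{Goldberg}, applied to quantum circuits in~\cite{Caro}. Rounding before counting is a usual way to build covers~\cite[Ch.~12]{Anthony}; see~\cite{Zhang} for covers of images of rational maps. The invariance of Rademacher averages under convex combinations is in~\cite{Bartlett}. From~\cite{Rosati} we keep two observations: the Gaussian exponent is rational in the parameters, and a GG probability is a rescaled convex combination.

Sec.~\ref{sec:setting} defines the learning problems and the circuits, and states the results. Sec.~\ref{sec:proof} contains the whole proof. Sec.~\ref{sec:discussion}, which the proof does not use, examines the constant in the GG bound, and Sec.~\ref{sec:conclusions} concludes.

\section{Setting and summary of results}\label{sec:setting}

\subsection{Learning from binary outcomes}
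A \emph{test} $x=(\Phi,M)$ consists of a channel and an operator $0\le M\le\1$. Applied to a state $\sigma$, it returns $b=1$ with probability $h_\sigma(x):=\Tr[M\Phi(\sigma)]$, and $b=0$ otherwise. We consider the two problems of~\cite{Rosati}, with $\gamma,\epsilon,\delta\in(0,1)$. In each, the sample complexity (SC) is the least $T_0$ such that every $T\ge T_0$ suffices.

\begin{definition}[State learning]\label{def:state}
Let $\cC$ be a class of states and $\cS$ a class of tests. We say that $T$ samples suffice if the following holds for every state $\rho$, in $\cC$ or not, every distribution $Q$ on $\cS$ and every $\eta>0$. Draw $x_1,\dots,x_T\sim Q$ independently, and let $b_t$ be the outcome of $x_t$ on a fresh copy of $\rho$. Then, with probability at least $1-\delta$, every $\sigma\in\cC$ with $|h_\sigma(x_t)-b_t|<\eta$ for all $t$ satisfies
\[
\Pr_{x\sim Q}\big(|h_\sigma(x)-h_\rho(x)|<\eta+\gamma\big)\ge1-\epsilon .
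\]
\end{definition}
Channel and measurement learning are defined by permuting the roles of $\sigma$, $\Phi$ and $M$.

\begin{definition}[Task learning]\label{def:task}
A discrimination or synthesis task is a family of pairs $(\rho_x,M_x)$, on which a channel $\Phi\in\cC$ has loss $1-\Tr[M_x\Phi(\rho_x)]$. We say that $T$ samples suffice if, for every $Q$, with probability at least $1-\delta$ over independent $x_1,\dots,x_T\sim Q$, every minimizer of the empirical loss has expected loss within $\epsilon$ of the infimum over $\cC$.
\end{definition}

\subsection{Continuous-variable circuits}
We work with $n$ modes, in units where the vacuum has covariance matrix $\1/2$; see~\cite{Serafini} for background. For $\mu\in\mathbb C^{2n}$ and a complex symmetric matrix $W$ with $\Re W>0$, put
\[
q:=\mu^\top W^{-1}\mu,\qquad G(\mu,W):=\frac{e^{-q/2}}{\sqrt{\det W}} .
\]
The root is the one produced by Gaussian integration: it is continuous in $W$ and positive for real $W$.

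\subsubsection{Gaussian circuits}
Let $\rho_{m,V}$ be the Gaussian state with mean $m$ and covariance $V$. A Gaussian channel acts as $(m,V)\mapsto(Xm+\bd,XVX^\top+Y)$. A Gaussian measurement operator is any $M=\lambda\rho_{m',V'}$ with $0\le M\le\1$. The outcome probability is
\begin{equation}\label{eq:g}
h=\lambda\,G(\mu,W),\qquad \mu=Xm+\bd-m',\qquad W=XVX^\top+Y+V' .
\end{equation}
No bound on energy or squeezing is assumed.

\subsubsection{Photodetection}
Let $\Pi_K$ project onto the Fock states with at most $K\ge1$ photons in each mode. A GP test is a Gaussian channel followed by any operator $0\le M\le\Pi_K$. This includes the coarse-grained photon counting of~\cite{Rosati}.

\subsubsection{Generalized Gaussian circuits}
A GG state, measurement operator or channel is a finite or infinite linear combination of Gaussian components with complex parameters. Call the coefficients $c_i$, $c'_j$ and $c''_k$, respectively. The outcome probability is
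\[
h=\sum_{i,j,k}P_{ijk},\qquad P_{ijk}:=c_ic'_jc''_k\,G(\mu_{ijk},W_{ijk}),
\]
with $\mu_{ijk},W_{ijk}$ formed from the components as in \eqref{eq:g}. A Gaussian object is a GG object with one component.

We call GG classes $\cC,\cS$ \emph{$(B,B_1)$-bounded}, where $B_1\ge1$, if each state can be assigned a probability vector $(p_i)$, and each test a probability vector $(p'_{jk})$, so that for every state and test
\begin{equation}\label{eq:bounded}
|q_{ijk}|\le B_1,\qquad |P_{ijk}|\le B\,p_i\,p'_{jk}.
\end{equation}

Ref.~\cite{Rosati} assumes $|q_{ijk}|\le B_1$, $\sum|c_ic'_jc''_k|\le B_2$ and $|\det W_{ijk}|^{1/2}\ge B_3$, and it sets $B=B_2/B_3$.\footnote{We absorb the factor $(2\pi)^{-n}$ of~\cite{Rosati} into $\lambda$ and $c_j'$. This leaves $B_2/B_3$ unchanged.} It uses the third constraint in the form $|G|\le1/B_3$. Under these assumptions \eqref{eq:bounded} holds with the same $B$: take $p_i\propto|c_i|$ and $p'_{jk}\propto|c'_jc''_k|$.

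The determinant constraint implies $|G|\le1/B_3$ when $\Re q\ge0$, but not for arbitrary complex means. The three constraints alone give \eqref{eq:bounded} with $B=e^{B_1/2}B_2/B_3$, so every class considered in~\cite{Rosati} is covered. Some correction to the constant is unavoidable here: Sec.~\ref{sec:counter} shows that, under the three constraints alone, the SC bound with $B=B_2/B_3$ is false.

\subsection{Summary of results}
\begin{theorem}[{cf.~\cite[Theorem 1]{Rosati}}]\label{thm:state}
For each row of Table~\ref{tab}, the SC of state learning is
\begin{equation}\label{eq:SC}
O\!\left(\frac{1}{\gamma^2\epsilon^2}\left(B^2n^2\log\frac{n\kappa(1+B)}{\gamma\epsilon}+\log\frac2\delta\right)\right).
\end{equation}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Hypotheses $\cC$ & Tests $\cS$ & $(B,\kappa)$ & Bound stated in~\cite{Rosati}\\
\hline
Gaussian & Gaussian & $(1,1)$ & $n^2\epsilon^{-2}\log n$\\
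Gaussian & GP & $(1,K)$ & $n^2\epsilon^{-2}\log(nK)$\\
Gaussian or GG & Gaussian or GG & $(B,B_1)$ as in \eqref{eq:bounded} & $n^2\epsilon^{-4}B^2$\\
\hline
\end{tabular}
\caption{The circuit classes and their parameters. The last column omits $\gamma$, $\delta$ and further logarithms. In the last row, \cite{Rosati} also requires all tests to share the same coefficients.}\label{tab}
\end{table}

The same bound holds for learning channels, and Gaussian or GG measurements. In task learning, one may also train the encoding of $x\in\R$ along with the channel. The means and covariances of the Gaussian components of $\rho_x$ and $M_x$ are then polynomials in $x$ of degree at most $\ell\ge1$, with adjustable coefficients. Photodetection operators are given for each $x$. As in~\cite{Rosati}, GG coefficients do not depend on $x$, and \eqref{eq:bounded} is read with one probability vector $(p_{ijk})$ for each hypothesis.

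\begin{theorem}[{cf.~\cite[Theorem 2]{Rosati}}]\label{thm:task}
For Gaussian, GP and bounded GG circuits, the SC of task learning is at most \eqref{eq:SC} with $\gamma=1$. If the encoding is trained too, the same holds with $n$ replaced by $n\sqrt\ell$.
\end{theorem}

\section{Sample complexity bounds for CV circuits}\label{sec:proof}

\subsection{Tools from classical learning theory}
The Rademacher average of a class $\cF$ of complex-valued functions is
\[
R_T(\cF):=\sup_{x_1,\dots,x_T}\E_s\sup_{f\in\cF}\Big|\frac1T\sum_{t=1}^Ts_tf(x_t)\Big|,
\]
where the $s_t$ are independent uniform signs. Throughout, $T\ge2$, and all implied constants are absolute. We use three textbook facts.

\begin{description}
\item[Sign patterns] (Warren~\cite{Warren}; see~\cite[Theorem 6.2.1]{Matousek}). A list of $N$ real polynomials of degree at most $D$ in $d$ variables takes at most $(50DN)^d$ sign patterns in $\{-,0,+\}^N$.

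\item[Finite classes] (Massart; see~\cite[Theorem 3.7]{Mohri}). For a finite set $A\subset[-1,1]^T$,
\[
\E_s\max_{a\in A}\Big|\frac1T\sum_ts_ta_t\Big|\le\sqrt{\frac{2\log(2|A|)}{T}}.
\]

\item[Uniform convergence] (\cite[Theorem 3.3 and Lemma 5.7]{Mohri}). Let $\cF$ be $[0,1]$-valued, let $\phi:[-1,1]\to[0,1]$ be $1$-Lipschitz, and let $(x_t,b_t)$ be i.i.d.\ with $b_t\in\{0,1\}$. With probability at least $1-\delta$, every $h\in\cF$ satisfies
\begin{equation}\label{eq:UC}
\Big|\E\,\phi(h(x)-b)-\frac1T\sum_t\phi(h(x_t)-b_t)\Big|\le\Delta_T:=2R_T(\cF)+\sqrt{\frac{\log(2/\delta)}{2T}} .
\end{equation}
\end{description}

\subsection{Rademacher averages of CV circuits}\label{sec:rad}

\begin{lemma}[Rounding]\label{lem}
Let $\Theta\subseteq\R^d$ and $D,L\ge1$. Suppose that for each $x$
\[
g_\theta(x)=H\cdot G(\mu,W),\qquad\theta\in\Theta,
\]
where the entries of $\mu$ and $W$ are complex polynomials in $\theta$ of degree at most $D$, and $H$ is a quotient of two such polynomials. The polynomials may depend on $x$ arbitrarily; on $\Theta$, we require that $\Re W>0$ and that the denominator of $H$ is nonzero. If $|g|\le1$ always, and $|q|\le L$ whenever $|g|>1/T$, then
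\[
R_T(\{g_\theta\})=O\Big(\sqrt{d\log(nDLT)/T}\Big).
\]
\end{lemma}

\begin{proof}
Fix $x$. Let $W_\nu$ be the leading $\nu\times\nu$ block of $W$, and let $w_\nu=\det W_\nu/\det W_{\nu-1}$ for $1\le\nu\le2n$, with $\det W_0=1$. For $y=W_\nu^{-1}e_\nu$ we have $1/\overline{w_\nu}=y^\dagger W_\nu y$, so $\Re w_\nu>0$. By continuity, $\sqrt{\det W}$ is then the product of the principal roots of the $w_\nu$. Thus, where $g\neq0$,
\begin{equation}\label{eq:polar}
g=\exp\Big(\frac{u-q}{2}+\ii\arg H-\frac\ii2\sum_\nu\arg w_\nu\Big),\qquad u:=\log\frac{|H|^2}{|\det W|}.
\end{equation}

Put $\tau=1/(8nT)$ and $\Lambda=\lceil L+2\log T+\pi\rceil$. The \emph{record} of $\theta$ is the list of signs of
\[
\Re q-a,\quad \Im q-a,\quad |H|^4-e^{2a}|\det W|^2,\quad \Im(e^{-\ii a}H),\quad \Im(e^{-\ii a}w_\nu),
\]
for all $\nu$ and all multiples $a$ of $\tau$ in $[-\Lambda,\Lambda]$. By Cramer's rule, after clearing positive denominators, these are the signs of $O(n^2\Lambda T)$ real polynomials in $\theta$ of degree $O(nD)$.

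If $\theta$ and $\theta'$ have the same record, then $|g_\theta(x)-g_{\theta'}(x)|\le2/T$. This is clear if both values have modulus at most $1/T$, so suppose $|g_\theta(x)|>1/T$. At $\theta$ we then have $|q|\le L$ and $|u|=\big|\Re q+2\log|g|\big|\le\Lambda$. Hence the record confines each of $\Re q$, $\Im q$, $u$, $\arg H$ (modulo $2\pi$) and $\arg w_\nu$ to an interval of length $\tau$. By \eqref{eq:polar}, $g_{\theta'}(x)=e^zg_\theta(x)$ with $|z|\le(n+3)\tau\le1/(2T)$, which gives the claim.

Now fix $x_1,\dots,x_T$. By the sign-pattern bound, the $T$ records of $\theta$ jointly take at most $(nDLT)^{O(d)}$ values. Choose one $\theta$ for each value. Restricting to these changes the Rademacher average by at most $2/T$, and the finite-class bound, applied to real and imaginary parts, finishes the proof.
\end{proof}

We now deduce that, for each row of Table~\ref{tab}, the class $\cF=\{h_\sigma:\sigma\in\cC\}$ on $\cS$ satisfies
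\begin{equation}\label{eq:rad}
R_T(\cF)=O\Big(Bn\sqrt{\log(n\kappa T)/T}\Big).
\end{equation}

\subsubsection{Gaussian circuits}
Take $\theta=(m,V)$, so that $d=O(n^2)$ and $\mu,W$ in \eqref{eq:g} are affine in $\theta$. The number $\lambda G(0,W)$ is the probability that $M$ accepts a suitably displaced output state, so it is at most $1$. Therefore
\begin{equation}\label{eq:tail}
h\le e^{-q/2},
\end{equation}
with $q\ge0$, and Lemma~\ref{lem} applies with $H=\lambda$, $D=1$ and $L=2\log T$.

\subsubsection{Gaussian circuits with photodetection}
Keep $\theta=(m,V)$. Let the output state $\omega=\Phi(\rho_{m,V})$ have mean $\mu$ and covariance $W-\1/2$. Applying \eqref{eq:g} to the coherent state $|\alpha\rangle$, whose mean $r$ has entries $\sqrt2\Re\alpha_j$ and $\sqrt2\Im\alpha_j$, gives the generating function of~\cite{Dodonov}:
\[
\sum_{\bk,\bl}\langle\bk|\omega|\bl\rangle\frac{\bar\alpha^{\bk}\alpha^{\bl}}{\sqrt{\bk!\,\bl!}}
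=e^{|\alpha|^2}\langle\alpha|\omega|\alpha\rangle
=G(\mu,W)\exp\Big(r^\top W^{-1}\mu+\tfrac12r^\top(\1-W^{-1})r\Big).
\]
Since $0\le M\le\Pi_K$, the probability $h=\Tr[M\omega]$ is a linear combination of Taylor coefficients of order at most $2nK$. So $h=H\cdot G(\mu,W)$, where $H$ is a polynomial of degree at most $2nK$ in the entries of $W^{-1}\mu$ and $W^{-1}$. By Cramer's rule, $H$ is rational in $\theta$ of degree $O(n^2K)$, with denominator $(\det W)^{2nK}$.

To bound $q$ we use Chernoff's argument. If $\hat N$ is the total photon number, then $M\le2^{nK}2^{-\hat N}$, and $2^{-\hat N}=2^n\rho_{0,\frac32\1}$ is a Gaussian measurement operator. Also $W+\1\le3W$, because $W\ge\1/2$. Hence \eqref{eq:tail} gives
\[
h\le2^{nK}\exp\big(-\tfrac12\mu^\top(W+\1)^{-1}\mu\big)\le2^{nK}e^{-q/6},
\]
and Lemma~\ref{lem} applies with $D=O(n^2K)$ and $L=6(nK+\log T)$.

\subsubsection{Generalized Gaussian circuits}
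By \eqref{eq:bounded} we may discard components with $p_i=0$ or $p'_{jk}=0$. Describe a component of a state by $\theta=(c_i/p_i,m_i,V_i)$, which has $O(n^2)$ real coordinates. Describe a component of a test by the list $y$ of its Gaussian parameters together with $c'_jc''_k/p'_{jk}$. Let $\theta$ and $y$ range over all components of all states in $\cC$ and all tests in $\cS$, and set
\[
g_\theta(y):=\frac{P_{ijk}}{B\,p_i\,p'_{jk}},\qquad\text{so that}\qquad h_\sigma(x)=B\,\E_{\theta\sim p}\,\E_{y\sim p'}\,g_\theta(y).
\]
By \eqref{eq:bounded}, Lemma~\ref{lem} applies to $g$ with $D=1$ and $L=B_1$.\footnote{Ref.~\cite{Rosati} also allows invertible $W$ with $\Re W$ only semidefinite. This case follows by continuity. For fixed $y_1,\dots,y_T$, the $2^T$ suprema are approximated on a finite set of $\theta$. On that set, apply the lemma to $g/2$, with $W+\zeta\1$ in place of $W$ and $L=2B_1$, and let $\zeta\downarrow0$.} Given tests $x_1,\dots,x_T$, draw a component $y_t$ of each according to its vector $p'$. The law of $y_t$ does not depend on $\sigma$, so Jensen's inequality gives
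\[
\E_s\sup_\sigma\Big|\sum_ts_th_\sigma(x_t)\Big|\le B\,\E_y\,\E_s\sup_\theta\Big|\sum_ts_tg_\theta(y_t)\Big| .
\]
Thus $R_T(\cF)\le B\,R_T(\{g_\theta\})$, which completes the proof of \eqref{eq:rad}.

\subsection{SC of state, measurement and channel learning}
\begin{proof}[Proof of Theorem~\ref{thm:state}]
Apply \eqref{eq:UC} to the convex function $\phi(v)=\max(|v|-\eta,0)$. If $\sigma$ fits every sample within $\eta$, the empirical term vanishes. Since $\E[b\,|\,x]=h_\rho(x)$, the inequalities of Markov and Jensen give
\[
\gamma\Pr_{x\sim Q}\big(|h_\sigma(x)-h_\rho(x)|\ge\eta+\gamma\big)\le\E\,\phi\big(h_\sigma(x)-h_\rho(x)\big)\le\E\,\phi\big(h_\sigma(x)-b\big)\le\Delta_T .
\]
By \eqref{eq:rad}, $\Delta_T\le\gamma\epsilon$ as soon as $T\ge2\log(2/\delta)/(\gamma\epsilon)^2$ and $T\ge A\log(n\kappa T)$, where $A=O(B^2n^2/(\gamma\epsilon)^2)$. As $\log(n\kappa T)\le\log(2An\kappa)+T/(2A)$, the second condition holds for $T\ge2A\log(2An\kappa)$. This is \eqref{eq:SC}.
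\end{proof}

To learn a channel, or a Gaussian or GG measurement, let $\theta$ list the parameters of that object or of one of its components. In \eqref{eq:bounded}, attach $p$ to its index and $p'$ to the other two. There are still $O(n^2)$ parameters, and $\mu,W$ have degree at most $2$ in them. Hence \eqref{eq:rad} and the proof above are unchanged.

\subsection{SC of circuit compilation}
\begin{proof}[Proof of Theorem~\ref{thm:task}]
Apply \eqref{eq:UC} to the functions $x\mapsto\Tr[M_x\Phi(\rho_x)]$, with $b=1$ and $\phi(v)=|v|$. An empirical minimizer then has expected loss within $2\Delta_T$ of the infimum. For a given encoding, \eqref{eq:rad} holds as in channel learning.

For a trained encoding, append the coefficients of the encoding polynomials to $\theta$. Then $d=O(\ell n^2)$, and for each $x$ the entries of $\mu,W$ have degree at most $3$ in $\theta$. In the GG case, $\theta$ describes a whole triple $(i,j,k)$, including the number $c_ic'_jc''_k/p_{ijk}$, and $y=x$. Sec.~\ref{sec:rad} now gives \eqref{eq:rad} with $n\sqrt\ell$ in place of $n$. In both cases we solve $2\Delta_T\le\epsilon$ as before.
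\end{proof}

\section{Discussion of the GG constraints}\label{sec:discussion}

\subsection{Superpositions of coherent states}
The components of a superposition $\sum_av_a|\alpha_a\rangle$ are the operators $v_a\bar v_b|\alpha_a\rangle\langle\alpha_b|$. Under a Gaussian test, such a component contributes $v_a\bar v_b\langle\alpha_b|\Phi^*(M)|\alpha_a\rangle$, which has modulus at most $|v_av_b|$. So in \eqref{eq:bounded} we may take $B$ to be the supremum of $(\sum_a|v_a|)^2$ over the class. For even cat states this is at most $2$, and the amplitude enters the SC only through $\log B_1$.

\subsection{The determinant constraint alone is not sufficient}\label{sec:counter}
A narrow distribution can be a convex combination of wide Gaussians with imaginary means. This makes it possible to send $B_2/B_3$ to zero while hardly changing the learning problem.

For a large integer $S$, let $\xi$ be a real random variable with density proportional to
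\begin{equation}\label{eq:noise}
e^{-\xi^2/(2S)}\cos^{2S^3}(\xi/S)=4^{-S^3}\sum_{|k|\le S^3}\binom{2S^3}{S^3+k}e^{-2k^2/S}\,e^{-(\xi-2\ii k)^2/(2S)} .
\end{equation}
The left side is bounded below by a positive constant for $|\xi|\le S^{-1/2}$. It is at most $e^{-S\xi^2}$ for $|\xi|\le S$, and at most $e^{-\xi^2/(2S)}$ everywhere. Hence $\xi\to0$ in probability as $S\to\infty$.

Take as hypotheses the coherent states $|Sz_1\rangle\otimes\dots\otimes|Sz_n\rangle$ with $z\in\{0,1\}^n$. Test $j$ resets every mode except the $j$-th to the vacuum, displaces the first quadrature by $\xi$, and projects onto the vacuum. By \eqref{eq:noise}, these $n$ physical tests are GG, with the same positive coefficients and with $W=\1+Se_1e_1^\top$. The three constraints of~\cite{Rosati} hold with
\[
B_1=O(S^6),\qquad B_2=1,\qquad B_3=\sqrt{1+S}.
\]
For fixed $n$, the quantity $n^2(B_2/B_3)^2$ times any power of $\log(nB_1B_3)$ tends to zero. A bound with $B=B_2/B_3$ would therefore give, for large $S$, an SC independent of $n$.

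However, test $j$ accepts hypothesis $z$ with probability tending to $1-z_j$. Let $\rho$ be the vacuum, let $Q$ be uniform, and let $T\le n/2$. With probability tending to one, all outcomes are $1$. The hypothesis with $z_j=1$ exactly on the untested modes then fits every sample within $\eta=1/4$, yet it errs by more than $1/2$ on at least half of the tests. So for $\gamma=\epsilon=\delta=1/4$ and large $S$, the SC exceeds $n/2$. The constant $B$ must therefore control the size of the terms themselves, as it does in \eqref{eq:bounded}.

\section{Conclusions}\label{sec:conclusions}
The learnability of Gaussian, GP and GG circuits follows from two properties of a single term of the outcome probability. It is built from rational functions of $O(n^2)$ parameters, and its exponent is bounded unless it is negligible. The degrees of these functions and the bound on the exponent enter the SC only logarithmically, and superpositions cost a factor $B^2$. Any other circuit family with these two properties can be treated by Lemma~\ref{lem}. We leave open whether the dependence on $K$ and $B_1$ is necessary for the physical measurements considered in~\cite{Rosati}.

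\begin{thebibliography}{99}
\bibitem{Madsen} L.~S. Madsen et al., ``Quantum computational advantage with a programmable photonic processor'', Nature \textbf{606}, 75 (2022).
\bibitem{Aaronson} S. Aaronson, ``The learnability of quantum states'', Proc. R. Soc. A \textbf{463}, 3089 (2007).
\bibitem{Cheng} H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh, ``The learnability of unknown quantum measurements'', Quantum Inf. Comput. \textbf{16}, 615 (2016).
\bibitem{Caro} M.~C. Caro and I. Datta, ``Pseudo-dimension of quantum circuits'', Quantum Mach. Intell. \textbf{2}, 14 (2020).
\bibitem{Rosati} M. Rosati, ``A learning theory for quantum photonic processors and beyond'', Quantum \textbf{8}, 1433 (2024), arXiv:2209.03075.
\bibitem{Bourassa} J.~E. Bourassa et al., ``Fast simulation of bosonic qubits via Gaussian functions in phase space'', PRX Quantum \textbf{2}, 040315 (2021).
\bibitem{Volkoff} T.~J. Volkoff and A.~T. Sornborger, ``Learning linear optical circuits with coherent states'', arXiv:2304.00107 (2023).
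\bibitem{Mele} F.~A. Mele et al., ``Learning quantum states of continuous-variable systems'', Nat. Phys. \textbf{21}, 2002 (2025).
\bibitem{Chen} S. Chen, M. Fanizza, F. Girardi, L. Lami, F.~A. Mele, M. Walter and F. Witteveen, ``Optimal tomography of bosonic and fermionic Gaussian states'', arXiv:2607.11847 (2026).
\bibitem{Review} F.~A. Mele, ``Advances in quantum learning theory with bosonic systems'', arXiv:2605.08082 (2026).
\bibitem{Goldberg} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers'', Mach. Learn. \textbf{18}, 131 (1995).
\bibitem{Anthony} M. Anthony and P.~L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press (1999).
\bibitem{Zhang} Y. Zhang and J. Kileel, ``Covering number of real algebraic varieties and beyond: improved bounds and applications'', arXiv:2311.05116 (2023).
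\bibitem{Bartlett} P.~L. Bartlett and S. Mendelson, ``Rademacher and Gaussian complexities: risk bounds and structural results'', J. Mach. Learn. Res. \textbf{3}, 463 (2002).
\bibitem{Serafini} A. Serafini, \emph{Quantum Continuous Variables}, CRC Press (2017).
\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds'', Trans. Amer. Math. Soc. \textbf{133}, 167 (1968).
\bibitem{Matousek} J. Matou\v{s}ek, \emph{Lectures on Discrete Geometry}, Springer (2002).
\bibitem{Mohri} M. Mohri, A. Rostamizadeh and A. Talwalkar, \emph{Foundations of Machine Learning}, 2nd ed., MIT Press (2018).
\bibitem{Dodonov} V.~V. Dodonov, O.~V. Man'ko and V.~I. Man'ko, ``Multidimensional Hermite polynomials and photon distribution for polymode mixed light'', Phys. Rev. A \textbf{50}, 813 (1994).
\end{thebibliography}

\end{document}
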